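\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Large Gaps from a Segment of Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sullivant's theorem that linear programming
can miss the sharp bounds on a cell of an $n$-way binary table by
$2^{n-3}-1$. The proof uses only row and column sums of $2\times2$
matrices, and it treats the lower and the upper bound at once.
\end{abstract}

\section{Introduction}

An agency that publishes margins of a confidential contingency table
needs to know how much they reveal about each cell. The smallest and
largest counts consistent with the margins are the optima of two
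integer programs, and it is tempting to estimate them by solving the
linear relaxations. Sullivant \cite{Su} showed that these estimates
can be very poor.

\begin{thm}[Sullivant]\label{thm:intro}
There are hierarchical models on $n$ binary variables, and margins for
them, such that the linear programming lower (upper) bound on a cell
differs from the sharp integer bound by an amount exponential in $n$.
\end{thm}

The precise amount is $2^{n-3}-1$. Sullivant's proof has three stages.
He shows that a certain vector belongs to a Graver basis. He lifts it
to a reduced Gr\"obner basis by the theorem on Lawrence liftings
\cite[Theorem 7.1]{St}. He then obtains the gap from a result of
Ho\c{s}ten and Sturmfels \cite[Corollary 4.3]{HS}. Upper bounds are
left to an analogous argument. The closest later work is by O'Shea
\cite[Section 2]{O}, who eased the first stage by showing, with a rank
count based on the dimension formula for hierarchical models, that the
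vector is a circuit. His proof keeps the other two stages, though he
also relates the circuit property directly to integer optimality when
he studies standard pairs \cite[Proposition 3.2]{O}.

In this note we instead choose margins for which \emph{all} the
nonnegative real tables can be written down. They form a line segment
whose only integer point is its midpoint, so both gaps can be read off
from its ends. No test sets, lifting theorems or rank computations are
needed, and no earlier result is used. The model and the direction of
the segment are Sullivant's, and the fact that there is only one
direction corresponds to O'Shea's circuit property. What we add is a
symmetric choice of margins and the direct solution of the margin
equations. With $n=10$, for example, linear programming says only that
a certain cell lies between $0$ and $254$, while the margins force it
to be $127$ and disclose every other cell as well.

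Section 2 fixes notation and describes the released margins in terms
of $2\times2$ matrices. Section 3 contains the proof. Section 4
explains the source of the gap and gives a variation.

\section{Models, Fibers, and Slices}

A \emph{table} on $n$ binary variables is a real array $U$ indexed by
$\{0,1\}^n$. For $F\subseteq[n]=\{1,\dots,n\}$, its \emph{$F$-margin}
is obtained by summing over the variables outside $F$. A
\emph{hierarchical model} is a simplicial complex $\Delta$ on $[n]$,
whose faces specify the margins to be released. The $F$-margin
determines the margins of all subsets of $F$, so it is enough to
consider faces that generate $\Delta$.

\begin{defn}
The \emph{fiber} of a nonnegative integer table $U$ is the set of
nonnegative real tables with the same $\Delta$-margins as $U$. The
\emph{linear programming bounds} are the minimum and maximum of the
$(0,\dots,0)$ entry over the fiber. The \emph{integer bounds} are its
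minimum and maximum over the integer tables in the fiber. We write
$gap_-(\Delta)$ for the supremum over $U$ of the distance between the
two minima, and $gap_+(\Delta)$ for that of the distance between the
two maxima.
\end{defn}

Let $n\ge3$. We cut a table into $2\times2$ \emph{slices} $U_x$, one
for each vertex $x$ of the cube $\{0,1\}^{n-2}$. Here $x$ records the
first $n-2$ variables, variable $n-1$ indexes the rows, and variable
$n$ indexes the columns. The $(0,\dots,0)$ entry is the upper left
entry of $U_{\mathbf 0}$. Sullivant's model $\Delta_n$ is generated by
the faces
\[
[n-1],\qquad [n]\setminus\{j,n-1\}\quad(1\le j\le n-2),\qquad \{n-1,n\}.
\]
In the same order, these margins are:
\begin{enumerate}
\item[(a)] the row sums of each slice $U_x$;
\item[(b)] the column sums of $U_x+U_y$, for each edge $xy$ of the cube;
\item[(c)] the matrix $\sum_x U_x$.
\end{enumerate}
Call a vertex \emph{odd} or \emph{even} according to its coordinate
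sum. Every edge of the cube joins an odd vertex to an even one.

\section{The Construction}

We prove Theorem \ref{thm:intro} in the following form.

\begin{thm}\label{thm:main}
Let $n\ge3$ and $M=2^{n-3}-1$. The model $\Delta_n$ has a fiber that
contains exactly one integer table. The $(0,\dots,0)$ entry equals $M$
in that table and ranges over $[0,2M]$ on the fiber. In particular,
\[
gap_-(\Delta_n)\ge 2^{n-3}-1
\qquad\text{and}\qquad
gap_+(\Delta_n)\ge 2^{n-3}-1 .
\]
\end{thm}

\begin{proof}
The cube has $N=2^{n-3}$ odd vertices and $M=N-1$ nonzero even
vertices. For real $t$, let $U(t)$ be the table whose slice $U_x(t)$ is
\[
\underset{x\text{ odd}}
 {\begin{pmatrix}1+t&1-t\\0&0\end{pmatrix}},
\qquad
\underset{x\text{ even},\ x\ne\mathbf 0}
 {\begin{pmatrix}0&0\\1-t&1+t\end{pmatrix}},
\qquad
\underset{x=\mathbf 0}
 {\begin{pmatrix}M-Nt&M+Nt\\M+Mt&M-Mt\end{pmatrix}}.
\]
The margins of $U(t)$ do not depend on $t$. For (a), $t$ cancels in
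each row. For (b), the column sums are $(1+t,\,1-t)$ at an odd vertex,
and $(1-t,\,1+t)$ or $(2M-t,\,2M+t)$ at an even one. For (c), the
slices add up to
$\left(\begin{smallmatrix}M+N&M+N\\2M&2M\end{smallmatrix}\right)$.

Conversely, let $V$ be in the fiber of $U(0)$. For $x\ne\mathbf 0$,
(a) says that one prescribed row of $V_x$ has sum $0$, and so vanishes,
while the other has sum $2$. Thus $V_x=U_x(t_x)$ for some real $t_x$.
If an odd vertex $x$ is adjacent to $y\ne\mathbf 0$, then (b) gives
$(1+t_x)+(1-t_y)=2$, so $t_x=t_y$. From any nonzero vertex we can walk
to $(1,\dots,1)$, avoiding $\mathbf 0$, by changing zeros to ones.
Hence all the $t_x$ have a common value $t$. Now $V$ and $U(t)$ agree
in every slice with $x\ne\mathbf 0$, so (c) gives $V=U(t)$.

The fiber therefore consists of those $U(t)$ that are nonnegative,
namely those with $|t|\le M/N$. Since $1+t$ is an entry and $M/N<1$,
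the only integer table among them is $U(0)$. The $(0,\dots,0)$ entry
$M-Nt$ equals $M$ there and ranges over $[0,2M]$ on the fiber.
\end{proof}

For example, when $n=4$ the fiber consists of the tables
\[
U_{00}=\begin{pmatrix}1-2t&1+2t\\1+t&1-t\end{pmatrix},\quad
U_{01}=U_{10}=\begin{pmatrix}1+t&1-t\\0&0\end{pmatrix},\quad
U_{11}=\begin{pmatrix}0&0\\1-t&1+t\end{pmatrix}
\]
with $|t|\le\frac12$. The linear programming bounds are $0$ and $2$,
and both integer bounds are $1$.

\section{Discussion}

The gap has a plain cause. The margins force all $N$ odd slices to
move by the same amount $t$, and a single cell must absorb the total
$Nt$. That cell holds only $N-1$, so $t$ can come close to $1$ but
cannot reach it.

The same method applies to other models. The following variation,
which plays no part in the proof above, replaces the copying of $t$ by
repeated doubling. Doubling chains in three-way tables are a device
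from the universality theorem of De Loera and Onn \cite{DO}. Doubly
exponential growth is to be expected from their theorem, and our point
is only that a direct example is short.

\begin{prop}
Let $m\ge2$ and $L=2^m-1$. There is a model on $3m+1$ binary variables,
generated by four faces, for which $gap_-$ and $gap_+$ are both at
least $2^L-2$.
\end{prop}

\begin{proof}
Read the first $3m$ variables as the binary digits of three indices
$i,j,k\in\{0,\dots,L\}$, and call the last variable $z$. Release the
$(i,j,k)$, $(i,z)$, $(j,z)$ and $(k,z)$ margins. Define a three-way
array $f$, with support $S$, whose nonzero entries are
\[
f(r,r,r)=2^{r-1},\qquad f(r,0,r+1)=f(0,r,r+1)=-2^{r-1},\qquad
f(0,0,1)=2^L-1,
\]
where $1\le r\le L$ and $L+1$ is read as $1$. All one-way margins of
$f$ vanish. Any array $g$ supported in $S$ with this property is a
multiple of $f$. Indeed, the sums over $i=r$ and $j=r$ give
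$g(r,0,r+1)=g(0,r,r+1)=-g(r,r,r)$. The sum over $k=r+1$ then gives
$g(r+1,r+1,r+1)=2g(r,r,r)$ for $r<L$, and the sum over $i=0$
determines $g(0,0,1)$.

Put $K=2^L-2$. Let $U(p,z)=K$ for $p\in S$, and $U(p,z)=0$ otherwise.
By the first margin, a table in the fiber of $U$ vanishes for
$p\notin S$ and has entries $K+(-1)^zg(p)$ for $p\in S$, for some $g$
supported in $S$. The other three margins hold exactly when $g=tf$ for
some real $t$, and nonnegativity means $|t|\le K/(K+1)$. Since
$f(1,1,1)=1$, only $t=0$ gives an integer table. The entry with
$p=(0,0,1)$ and $z=0$ equals $K$ there and ranges over $[0,2K]$ on the
fiber. Exchanging the two levels of the last digit of $k$ makes it the
$(0,\dots,0)$ entry.
\end{proof}

On $13$ variables this gives a gap of $32766$, against $1023$ from
Theorem \ref{thm:main}. Both constructions rely on margins with many
zeros, and they say nothing about how often large gaps arise in
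practice. For evidence that they are rare in the model $\Delta_n$, see
\cite{O}.

\end{document}
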